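# The Worst-Case Excess over the Rate-Optimal Budget for Ranking the Top m Normal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Lee derived the best rate $\Gamma$ at which a static allocation drives the probability of falsely ranking the top $m$ of $k$ designs to zero. To first order, $L/\Gamma$ is also the expected budget that a sequential procedure needs to guarantee an error probability of $e^{-L}$. We determine the worst-case order of the next term for normal designs with known variances. Let $L$ be large, let $m\ge4$, and let the variance ratio be at most $R\le L^{1/4}$. On some instance, depending on $L$, every procedure with this guarantee needs $(L+c\Phi)/\Gamma$ replications on average, where
$$\Phi=\min\{(mR)^{2/3}L^{1/3},\ R^{2/7}L^{3/7}\}.$$
A procedure that does not know the means needs at most $(L+C\Phi)/\Gamma$, provided that $k\le e^m$ and $k\le1/\Gamma\le\exp(L^{1/7})$. The constants $c$ and $C$ are absolute. An excess of order $L^{1/3}/\Gamma$ is also unavoidable for equally spaced means with a common variance, once $m\ge CL^{2/3}$.

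## 1. Introduction

Optimal computing budget allocation divides simulation replications among competing designs so as to make a correct decision as likely as possible [1]. Glynn and Juneja [2] recast this goal as maximizing the large deviation rate of the error probability. Xiao and Lee [3] carried the approach over to ranking the top $m$ of $k$ designs. If their optimal rate is $\Gamma$, their allocation reaches a false ranking probability of about $e^{-L}$ with $L/\Gamma$ replications.

That allocation is computed from the true means, so it is natural to ask how closely a real procedure can approach the budget $L/\Gamma$. With a fixed budget, the static rate cannot be attained on all instances even when only the best design is sought [4, 5]. The picture improves if the procedure may choose when to stop, subject to an error probability of at most $e^{-L}$ whatever the means are. For normal outputs, the theory of Chernoff [6] and of Garivier and Kaufmann [7] shows that the best expected budget is then $(L+o(L))/\Gamma$. We call the term $o(L)$ the *excess*.

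Much less is known about the excess. The standard lower bound does not show that it is positive. The general upper bounds in [8, 9] have remainders of order at least $\sqrt L$, with constants that depend on the problem. Degenne and Serré [10, Open question 7.1] list the second-order term as open for composite hypotheses. Second-order results exist for a fixed finite set of hypotheses [11, 12] and for experiments with bounded log-likelihood ratios [13]. Terms of order $\sqrt L$ are known to arise in sequential tests that do not control the sampling [14, 15]. We know of no polynomial lower bound on the excess for ranking normal designs.

This paper finds the worst-case order of the excess. Suppose that the variances are known and have ratio at most $R\le L^{1/4}$, that $4\le m<k\le e^m$, and that $k\le1/\Gamma\le\exp(L^{1/7})$. For large $L$, the order is
$$\Phi(m,R,L)=\min\{(mR)^{2/3}L^{1/3},\ R^{2/7}L^{3/7}\}.\tag{1}$$
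With a common variance, this is $L^{1/3}$ for a fixed $m$ and $L^{3/7}$ for $m\ge L^{1/7}$. It reaches $\sqrt L$ at $R=L^{1/4}$. The hard instances depend on $L$, and the lower bound holds even for a procedure tailored to the instance.

The cause is the chain of adjacent comparisons that distinguishes the problem of [3] from selecting the best design. Simulating a design strengthens the comparisons on both sides of it. An alternating sum of the evidence along the chain therefore cannot be steered from inside the chain. Its fluctuation must be absorbed by the designs at the ends, or paid for as surplus evidence.

Several tools are borrowed. The change of measure and the stopping test are those of [6, 7]. The cost of making several likelihood ratios cross a threshold together appears in [14], and dual variables of allocation programs are used in [16]. We also use the clipped random walk from the theory of truncated variation [17], the idea of re-solving a deterministic plan [18], and a screening rule in the style of [19].

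Section 2 formulates the problem, and Section 3 proves the lower bound. Section 4 studies the cost of revising an optimal allocation. Section 5 gives the matching procedure. Section 6 treats equally spaced designs, and Section 7 concludes.

## 2. Problem Formulation

Let $1\le m<k$. The task is to list, in order, the $m$ designs with the smallest means.

*Assumption 1.* All replications are independent, and those of design $i$ follow $N(\mu_i,\sigma_i^2)$. The variances are known and positive, and their ratios are at most $R$. The means are distinct and otherwise unknown.

For the analysis, label the designs so that $\mu_1<\dots<\mu_k$. The ranking is determined by $k-1$ comparisons, which we call edges. For $e<m$, the *chain edge* $e$ joins designs $e$ and $e+1$. For $e\ge m$, the *leaf edge* $e$ joins design $m$ and the leaf $e+1$.

Let $\delta_e>0$ be the difference of the means across $e$, and put $b_e=\delta_e^2$ and $\beta_i=\min_{e\ni i}b_e$. Let $s_e$ be the larger standard deviation at the two endpoints of $e$. For a vector $v$ indexed by designs and an edge $e=(i,j)$, write $(Av)_e=v_i+v_j$.

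The optimal rate of [3] is
$$\Gamma=\max_{\alpha}\ \min_{e=(i,j)}\frac{b_e}{2(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)},$$
where $\alpha$ ranges over budget proportions. Taking $v_i$ proportional to $\sigma_i^2/\alpha_i$ gives $\Gamma=1/(2H)$, where
$$H=H(b)=\min\Big\{\sum_i\sigma_i^2/v_i:\ v>0,\ Av\le b\Big\}.\tag{2}$$

A procedure chooses designs sequentially, possibly with randomization, and outputs a ranking after $\tau$ replications. It is *valid* if its ranking is false with probability at most $e^{-L}$ for every vector of distinct means. Its excess on an instance is
$$\mathcal E=\Gamma\,E\tau-L.$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $L$ exceeds a sufficiently large absolute constant.

For every positive $b$, the convex program (2) has a unique minimizer $v$. It has Karush-Kuhn-Tucker multipliers $\lambda\ge0$ with
$$p_i:=\sigma_i^2/v_i^2=\sum_{e\ni i}\lambda_e,\qquad \lambda\cdot(b-Av)=0.\tag{3}$$

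**Lemma 2.** *For every positive $b$, the following hold.*

*(a) For every positive vector $V$,*
$$\sum_i\frac{\sigma_i^2}{V_i}=H(b)+\lambda\cdot(b-AV)+\sum_i\frac{p_i(V_i-v_i)^2}{V_i}.\tag{4}$$
*In particular, $H(b')\ge H(b)-\lambda\cdot(b'-b)$ for every positive $b'$.*

*(b) We have $\lambda\cdot b=H$, $v_i\le\beta_i$, and $\sum_i\sigma_i^2/\beta_i\le H$.*

*(c) Every edge has $\lambda_e\le4s_e^2/b_e^2$.*

*(d) Every leaf edge $e=(m,j)$ has $v_j\ge b_e/(2\sqrt R)$.*

*Proof.* For (a), sum the identity $\sigma_i^2/V_i=\sigma_i^2/v_i-p_i(V_i-v_i)+p_i(V_i-v_i)^2/V_i$ and use (3). Part (b) follows from $\lambda\cdot Av=\sum_ip_iv_i$ and feasibility.

If $\lambda_e>0$, edge $e$ is tight, so one endpoint has $v_i\ge b_e/2$. Then $\lambda_e\le p_i$ gives (c). A leaf edge has $\lambda_e=p_j>0$ and is therefore tight. Also $p_j\le p_m$, so $v_m\le\sqrt R\,v_j$, which gives (d). □

## 3. Lower Bound on the Excess Budget

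Fix a valid procedure. We may assume that $E\tau<\infty$. Let $N_i$ be the final number of replications of design $i$, and let $S_i$ be the sum of their deviations from $\mu_i$. Wald's identity gives $ES_i=0$. The final log-likelihood ratio of $\mu$ against $\nu=\mu+d$ is
$$Z_\nu=\sum_i\frac{N_id_i^2/2-d_iS_i}{\sigma_i^2}.\tag{5}$$

**Lemma 3.** *Let $i\le m$, and let $\nu$ be obtained by moving designs $i$ and $i+1$ to a common point of $[\mu_i,\mu_{i+1}]$. Then $E(L-Z_\nu)^+\le3$.*

*Proof.* The vector $\nu$ is a limit of vectors $\nu'$ with distinct means whose top $m$ ranking differs from that of $\mu$. For $r\ge0$, a change of measure and validity give
$$P(Z_{\nu'}<L-r)\le e^{-L}+e^{-r},\qquad P(Z_{\nu'}<-r)\le e^{-r}.$$
Integrating gives $E(L-Z_{\nu'})^+\le Le^{-L}+2\le3$. Fatou's lemma completes the proof. □

The first-order bound writes the budget as a weighted sum of such ratios plus a term with mean zero. We use two different weightings and take the better one on each sample path.

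Let $\mathcal I$ be a block of consecutive designs among the first $m+1$. In this section, $v$ is any positive vector on $\mathcal I$ with $v_e+v_{e+1}=b_e$ on the edges inside $\mathcal I$. Put $p_i=\sigma_i^2/v_i^2$ and $H_{\mathcal I}=\sum_{i\in\mathcal I}\sigma_i^2/v_i$.

A *weighting* is a vector $\lambda\ge0$, supported on the edges inside $\mathcal I$, such that $p_i^\lambda:=\lambda_{i-1}+\lambda_i$ lies in $[p_i/2,2p_i]$ for every $i\in\mathcal I$. Define $v_i^\lambda=\sigma_i/\sqrt{p_i^\lambda}$, $u_e^\lambda=v_e^\lambda+v_{e+1}^\lambda$, and
$$\Delta(\lambda)=\sum_{i\in\mathcal I}v_i\Big(\sqrt{p_i^\lambda}-\sqrt{p_i}\Big)^2,\qquad h_i(\lambda)=\frac{v_i^\lambda}{\sigma_i^2}\Big(\frac{\lambda_{i-1}u_{i-1}^\lambda}{\delta_{i-1}}-\frac{\lambda_iu_i^\lambda}{\delta_i}\Big).$$
Terms belonging to edges outside the block are zero.

**Lemma 4.** *Let $\lambda$ and $\lambda'$ be weightings. Suppose that $\ell\ge0$ designs $i$ of $\mathcal I$, other than its last, satisfy*
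$$\sigma_i=\sigma,\qquad\delta_i\le\sqrt2,\qquad|h_i(\lambda)-h_i(\lambda')|\ge1/2.$$
*Then, for an absolute constant $c_0>0$,*
$$\frac12E\sum_{i\in\mathcal I}N_i\ge(L-12)H_{\mathcal I}-L\max\{\Delta(\lambda),\Delta(\lambda')\}+c_0\sigma^2\sqrt{\ell L}.\tag{6}$$

*Proof.* For an edge $e$ of the block, raise $\mu_e$ by $\delta_ev_e^\lambda/u_e^\lambda$ and lower $\mu_{e+1}$ by $\delta_ev_{e+1}^\lambda/u_e^\lambda$. The two means then coincide. Let $Z_e$ be the corresponding ratio (5), and put $\kappa_e=\lambda_e(u_e^\lambda)^2/b_e$. Since $p_i^\lambda(v_i^\lambda)^2=\sigma_i^2$,
$$\frac12\sum_{i\in\mathcal I}N_i=\sum_e\kappa_eZ_e-M(\lambda),\qquad M(\lambda)=\sum_{i\in\mathcal I}h_i(\lambda)S_i.\tag{7}$$

The inequality $u^2/b\ge2u-b$ gives
$$\sum_e\kappa_e\ge\sum_{i\in\mathcal I}\Big(2\sigma_i\sqrt{p_i^\lambda}-p_i^\lambda v_i\Big)=H_{\mathcal I}-\Delta(\lambda).$$
In the other direction, $u_e^\lambda\le\sqrt2\,b_e$ gives $\sum_e\kappa_e\le\sqrt2\sum_i\sigma_i\sqrt{p_i^\lambda}\le2H_{\mathcal I}$.

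On each sample path, apply (7) to the weighting with the smaller value of $M$, and use $Z_e\ge L-(L-Z_e)^+$. By Lemma 3, the shortfalls of the two weightings together cost at most $12H_{\mathcal I}$ in expectation. Both values of $M$ have mean zero, so
$$E\max\{-M(\lambda),-M(\lambda')\}=\tfrac12E|M(\lambda)-M(\lambda')|.$$
It remains to bound this quantity from below when $\ell\ge1$.

Take one of the $\ell$ designs, and let $\nu$ move it to $\mu_{i+1}$. If $N_i\le\sigma^2L/4$, the first term of $Z_\nu$ is at most $L/4$. By Kolmogorov's inequality, the second term reaches $L/4$ within that many replications with probability at most $8/L$. Lemma 3 gives $P(Z_\nu<L/2)\le6/L$. Hence
$$P(N_i\le\sigma^2L/4)\le14/L\le1/4.$$
By Markov's inequality, with probability at least $1/2$, at least half of the $\ell$ designs have $N_i>\sigma^2L/4$. On that event,
$$T:=\sum_{i\in\mathcal I}\big(h_i(\lambda)-h_i(\lambda')\big)^2\sigma_i^2N_i\ \ge\ T_0:=\ell\sigma^4L/32.$$

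The difference $M(\lambda)-M(\lambda')$ is the final value of a martingale with conditionally normal increments. Interpolating the increments by Brownian bridges represents it as $\mathbb B(T)$, where $\mathbb B$ is a standard Brownian motion and $T$ is an integrable stopping time in an enlarged filtration. Since $|\mathbb B|$ is a submartingale,
$$E|\mathbb B(T)|\ge E|\mathbb B(T\wedge T_0)|\ge E\big[|\mathbb B(T_0)|;\,T\ge T_0\big]\ge c\sqrt{T_0}.$$
The last step uses only $P(T\ge T_0)\ge1/2$. This proves (6). □

The hard instance consists of a chain of noisy designs with a close pair at each end.

**Theorem 5.** *Let $4\le m<k$, $1\le R\le L^{1/4}$, and $\gamma>0$. There is an instance satisfying Assumption 1, with $\Gamma=\gamma$, on which every valid procedure has*
$$\mathcal E\ge c\,\Phi(m,R,L).$$

*Proof.* Put
$$\ell=\min\{m-3,\lfloor(L/R^4)^{1/7}\rfloor\},\qquad q=\ell+4,\qquad a=K(LR^2/\ell)^{1/6},$$
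where $K=\max\{1,c_0^{-1/3}\}$. Then $\ell\ge1$, $q\le m+1$, and $a\ge\ell R$.

Let $\mathcal I=\{1,\dots,q\}$, and call $3,\dots,q-2$ the middle designs. For a scale $\omega>0$ chosen below, give the middle designs variance $\omega R$ and all other designs variance $\omega$. Set
$$v_1=v_q=(a^2-R/2)^{-1/2},\qquad v_2=v_{q-1}=1/a,\qquad v_3=\dots=v_{q-2}=1.$$
Space the first $q$ means so that $b_e=v_e+v_{e+1}$. Then $H_{\mathcal I}\le\omega(\ell R+4a)\le5\omega a$.

Both weightings equal $\omega(a^2-R/2)$ on edges $1$ and $q-1$. For $2\le e\le q-2$, take
$$\lambda_e=\omega R/2,\qquad\lambda'_e=\big(1+(-1)^e\big)\omega R/2.$$
We have $p^\lambda=p$, so $\Delta(\lambda)=0$. The vector $p^{\lambda'}$ differs from $p$ only at designs $2$ and $q-1$, where $\omega a^2$ changes by $\pm\omega R/2$. Therefore
$$L\Delta(\lambda')\le\frac{L\omega R^2}{2a^3}\le\frac{c_0}2\,\omega R\sqrt{\ell L}.$$

Both gaps at a middle design $i$ lie in $[1,\sqrt2]$, so $|h_i(\lambda)|=|\delta_{i-1}-\delta_i|/2\le(\sqrt2-1)/2$. Under $\lambda'$, one edge $e$ at $i$ has weight $\omega R$ and the other has weight zero. Thus $|h_i(\lambda')|=u_e^{\lambda'}/\delta_e\ge1/\sqrt2$. Lemma 4 applies to the $\ell$ middle designs and yields
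$$\frac{E\tau}{2H_{\mathcal I}}\ge L-12+\frac{c_0R\sqrt{\ell L}}{10a}\ge L-12+c(\ell R)^{2/3}L^{1/3}.$$

Place the remaining designs after design $q$, with successive gaps $g$. For large $g$, assigning them $v_i=g^2/2$ is feasible in (2) and shows that $H\le(1+1/L)H_{\mathcal I}$. Hence $\mathcal E\ge c(\ell R)^{2/3}L^{1/3}-13$. Since $\ell\ge\frac14\min\{m,(L/R^4)^{1/7}\}$, this is at least $c\Phi(m,R,L)$. Finally, $H$ is proportional to $\omega$, so $\omega$ can be chosen to make $\Gamma=\gamma$. □

## 4. Revising an Optimal Allocation

To attain the lower bound, a procedure must react to the noise after most of its budget has been spent. We now show that a small change in each sample size is enough. Sections 4 and 5 use the following assumption.

*Assumption 6.* We have $R\le L^{1/4}$ and $k\le\exp(L^{1/7})$. The outputs are rescaled so that $1\le\sigma_i^2\le R$.

The permitted relative change will be of order
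$$\rho=\min\Big\{\Big(\frac{(m+\ln k)R}{L}\Big)^{1/3},\ \Big(\frac R{L^2}\Big)^{1/7}\Big\}.$$
Thus $\rho^2L=\Phi(m+\ln k,R,L)$. Put $\zeta=\rho/\sqrt R$. Assumption 6 gives $\rho\ge(R/L)^{1/3}$, $\rho^3L\ge\ln k$, and
$$L^{-3/8}\le\zeta\le\rho\le L^{-1/4}.\tag{8}$$

In these two sections, $b,H,v,\lambda,p$ refer to (2) and (3) for the true means. For chain edges, put $B_e=16s_e^2/b_e^2$. Lemma 2(b) gives $\sum_{e<m}B_eb_e\le32H$. For $\eta\in\mathbb R^{m-1}$, with $\eta_0=0$, define
$$W(\eta)=\sum_{i<m}|\eta_{i-1}+\eta_i|^{1/2},\qquad G(\xi)=\max_{|\eta_e|\le B_e}\Big[\sum_{e<m}\eta_e\xi_e-\frac{\rho W(\eta)^2}H\Big].$$
The function $G$ is nonnegative and convex, and
$$G(\xi+\xi')\le G(\xi)+\sum_{e<m}B_e|\xi'_e|.\tag{9}$$
The next lemma shows that $G$ bounds the cost of a revision beyond its linear part.

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. Suppose that every coordinate of $b^0$ and $b^1$ is within a factor $1\pm5\zeta$ of that of $b$. Let $v^0,\lambda^0,p^0$ solve (2) and (3) for $b^0$, and put $\xi=b^1-b^0$. Then some $V$ satisfies*
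$$AV\le b^1,\qquad|V_i/v_i^0-1|\le C_1\rho\quad\text{for all }i,\tag{10}$$
*and*
$$\sum_i\sigma_i^2/V_i\le H(b^0)-\lambda^0\cdot\xi+2G(\xi)+C\rho^2H.\tag{11}$$

*Proof.* Set $x_m=0$. Choose $x_1,\dots,x_{m-1}$ with $|x_i|\le2\rho v_i^0$ to minimize $\sum_{e<m}B_e|r_e|$, where $r_e=\xi_e-x_e-x_{e+1}$. By the minimax theorem,
$$\sum_{e<m}B_e|r_e|=\max_{|\eta_e|\le B_e}\Big[\sum_{e<m}\eta_e\xi_e-2\rho\sum_{i<m}v_i^0|\eta_{i-1}+\eta_i|\Big]\le G(\xi).$$
The last step is the Cauchy-Schwarz inequality together with $\sum_i1/v_i^0\le H(b^0)\le2H$.

For a leaf edge $e=(m,j)$, set $x_j=\xi_e$ and $r_e=0$. Lemma 2(d) gives $|x_j|\le10\zeta b_e\le C\rho v_j^0$. We now have $Ax=\xi-r$, so $A(v^0+x)\le b^1-r$.

Suppose that $v^0+x$ violates the constraint $b_e^1$ on a chain edge. Then one endpoint has $v_i^0+x_i>b_e^1/2$, and hence $v_i^0\ge b_e/4$. This endpoint satisfies
$$p_i^0\le B_e,\qquad|r_e|\le10\zeta b_e+2\rho b_e^0\le C\rho v_i^0.$$
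Subtract $|r_e|$ from its coordinate. Do this for every violated edge, and call the result $V$. Each coordinate is reduced at most twice, so (10) holds.

Lemma 2(c) gives $\lambda_e^0\le B_e$ on chain edges. Therefore
$$\sum_ip_i^0(V_i-v_i^0)\ge\lambda^0\cdot(\xi-r)-\sum_{e<m}B_e|r_e|\ge\lambda^0\cdot\xi-2G(\xi).$$
The left side equals $\lambda^0\cdot(AV-b^0)$. Apply (4) at $b^0$. Its last term is at most $C\rho^2H$ by (10), and (11) follows. □

The exponents in (1) come from the following estimate.

**Lemma 8.** *Let $\xi_1,\dots,\xi_{m-1}$ be independent centered normal variables with $\operatorname{Var}\xi_e\le\kappa b_e^2/L$. Then $EG(\xi)\le C_\kappa\rho^2H$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Change the signs of alternate coordinates of $\xi$ and $\eta$. We may then take $W=\sum_e|\eta_e-\eta_{e-1}|^{1/2}$, so that $\max_e|\eta_e|\le W^2$. Put $\theta=\rho^{3/2}$.

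For $t>0$, let $\xi_e(t)=\xi_e1\{B_e>t\}$ and $\Sigma(t)=\sum_e\operatorname{Var}\xi_e(t)$. Starting from $Y_0=0$, let $Y_e$ be the projection of $Y_{e-1}+\xi_e(t)$ onto $[-\theta/\sqrt t,\theta/\sqrt t]$. Write
$$O_e=Y_{e-1}+\xi_e(t)-Y_e,\qquad O(t)=\sum_e|O_e|.$$
We have $(Y_{e-1}+\xi_e(t))^2\ge Y_e^2+2\theta t^{-1/2}|O_e|$. It follows that $EY_e^2\le\Sigma(t)$ and
$$2\theta t^{-1/2}O(t)\le\sum_e\xi_e(t)^2+2\sum_eY_{e-1}\xi_e(t).$$
The terms of the last sum are orthogonal, so the right side has $L^2$ norm at most $(\sqrt3+2)\Sigma(t)$. Thus $\|O(t)\|_2\le2\sqrt t\,\Sigma(t)/\theta$.

Define $\Theta_1=\int_0^\infty O(t)\,dt$ and $\Theta_2=\int_0^\infty t^{-1/2}O(t)\,dt$. Minkowski's inequality gives
$$\|\Theta_1\|_2\le\frac{C_\kappa}{L\theta}\sum_eb_e^2B_e^{3/2}\le\frac{C_\kappa\sqrt R\,H}{L\theta},\qquad\|\Theta_2\|_2\le\frac{C_\kappa}{L\theta}\sum_eb_e^2B_e\le\frac{C_\kappa mR}{L\theta}.\tag{12}$$

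Now take any $\eta$ with $|\eta_e|\le B_e$, and put $f_e(t)=\operatorname{sgn}(\eta_e)1\{|\eta_e|>t\}$. Then $\eta_e=\int_0^\infty f_e(t)\,dt$ and $f_e(t)\xi_e=f_e(t)(Y_e-Y_{e-1}+O_e)$. Summation by parts yields
$$\sum_ef_e(t)\xi_e\le\frac{2\theta}{\sqrt t}\sum_e|f_e(t)-f_{e-1}(t)|+O(t)1\{t<W^2\}.$$
With $\phi(x)=\operatorname{sgn}(x)\sqrt{|x|}$,
$$\int_0^\infty\frac{|f_e(t)-f_{e-1}(t)|}{\sqrt t}\,dt=2|\phi(\eta_e)-\phi(\eta_{e-1})|\le2\sqrt2\,|\eta_e-\eta_{e-1}|^{1/2}.$$
Integrating over $t$ therefore gives $\sum_e\eta_e\xi_e\le6\theta W+\min\{\Theta_1,W\Theta_2\}$. Maximizing over $W\ge0$, we obtain
$$G(\xi)\le\min\Big\{9\rho^2H+\Theta_1,\ \frac{(6\theta+\Theta_2)^2H}{4\rho}\Big\}.$$

If $\rho=(R/L^2)^{1/7}$, then $\sqrt R/(L\theta)=\rho^2$, and (12) bounds the first expression. Otherwise $mR/(L\theta)\le\theta$, and (12) bounds the second. □

For a vector $z$ of errors in the means, write $(Dz)_e=2\delta_e(z_j-z_i)$, where $e=(i,j)$ and $i<j$. This is the linear part of the error in $b_e$.

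Call $z$ *regular* if, possibly after conditioning, its coordinates are independent centered normal variables with variances at most $C\beta_i/L$. On the chain edges, $Dz$ is then a sum of two vectors covered by Lemma 8. Convexity of $G$ gives
$$EG(Dz)\le C\rho^2H\quad\text{if $z$ is a sum of at most two regular vectors.}\tag{13}$$

## 5. Sequential Allocation

It is convenient to allow fractional sample sizes. Interpolating a design's partial sums by independent Brownian bridges produces a Brownian motion with drift $\mu_i$, and this requires no knowledge of $\mu_i$. Observing it up to time $s$ costs $\lceil s\rceil$ replications.

Put $\Lambda=L+L^{1/4}$ and $n=\exp(L^{1/5})$. Design $i$ is *at level* $V_i$ when its sample size is $2\Lambda\sigma_i^2/V_i$, so levels fall as sampling proceeds. Suppose that its sample mean has error $z_i$ at level $U_i$, and that a level $V_i\le U_i$ is chosen from the data. Conditionally on those data, the new errors are independent across designs, with laws
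$$N\Big(\frac{V_i}{U_i}z_i,\ \frac{V_i(1-V_i/U_i)}{2\Lambda}\Big).\tag{14}$$

Algorithm 1 estimates the allocation of [3], carries out all but a fraction of order $\rho$ of it, and revises it once.

**Algorithm 1: Sequential allocation with one late revision.**

INPUT: $m,k,R,L$, and the variances.

1. *Screen.* Simulate each design once. With $N_i$ the current count, put $w_i=\sigma_i(2L^{1/4}/N_i)^{1/2}$. Form the edges from the current order of the sample means, and call $(i,j)$ *open* if its empirical gap is below $20\max\{w_i,w_j\}$. While open edges exist, simulate the design with the largest $w_i$ among their endpoints. Then freeze the ranking and its oriented edges. Let $\bar V_i$ be four times the smallest squared empirical gap on an edge at $i$, and discard the data.
2. *Plan.* Bring each design to level $\bar V_i$. Let $b^0$ be the squared empirical gaps, and let $v^0$ solve (2) for $b^0$.
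3. *Simulate.* Bring each design to level $U_i=(1+C_1\rho)v_i^0$. Let $b^1$ be the new squared empirical gaps.
4. *Revise.* Let $V$ minimize $\sum_i\sigma_i^2/V_i$ subject to (10). Round $V_i$ down to a point $V_i^{(0)}$ of the grid $\{\bar V_i(1+1/L)^{-r}:r=0,1,\dots,\lfloor L^2\rfloor\}$.
5. *Test.* For $t=0,1,\dots,\lfloor L\rfloor$, bring each design to level $V_i^{(t)}=V_i^{(0)}(1+1/L)^{-t}$. Stop and output the frozen ranking if every edge has signed empirical gap at least $\sqrt{(AV^{(t)})_e}$.

FALLBACK: Abandon these steps if a level would rise, a level in step 4 or 5 would fall below the grid, (10) is infeasible, the total count would exceed $n$, or step 5 ends without output. Then, in rounds $r=1,2,\dots$, take $2^r$ fresh replications of every design. Output the empirical ranking once each of its edges $(i,j)$ has gap at least $(2(\Lambda+r)(\sigma_i^2+\sigma_j^2)2^{-r})^{1/2}$.

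**Theorem 9.** *Under Assumptions 1 and 6, Algorithm 1 is valid. On every instance with $k\le1/\Gamma\le\exp(L^{1/7})$, it satisfies*
$$\mathcal E\le C\,\Phi(m+\ln k,R,L).$$

*Proof.* We prove validity and then bound the cost of each step.

*Validity.* Condition on step 1, which fixes the ranking and the grids. If that ranking is false, one of its edges has a negative true gap. At any fixed pair of levels, this edge passes the test with probability at most $e^{-\Lambda}$. There are at most $(L^2+1)^2$ such pairs. The fallback errs with probability at most $k^2\sum_{r\ge1}e^{-\Lambda-r}$. The two bounds add up to less than $e^{-L}$.

*Rare events.* Lemma 2(b) gives $b_e\ge1/H$. Once $2^r\ge16RH(\Lambda+r)$, a fallback round stops whenever all errors are at most $1/(4\sqrt H)$, and this has probability at least $3/4$. The fallback thus costs at most $CkRHL\le n$ in expectation. Call an event *negligible* if its probability is at most $\exp(-cL^{1/4})$. Steps 1–5 never cost more than $n$, so a negligible event contributes $O(1)$ to $E\tau$.

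*Screening.* Outside a negligible event, the sample means satisfy $|\bar X_i-\mu_i|\le w_i$ throughout step 1. We claim that the loop then simulates design $i$ only when $\sqrt{\beta_i}\le22w_i$.

Let $(i,j)$ be an open edge at the chosen design. Since $w_j\le w_i$, we have $|\mu_i-\mu_j|\le22w_i$. This proves the claim for $i\le m$, because $\sqrt{\beta_i}$ is then the distance to the nearest other mean.

Let $i>m$, so that $\sqrt{\beta_i}=\mu_i-\mu_m$. If the empirical top set is $\{1,\dots,m\}$, then $j\le m$ and the claim follows. Otherwise some design $u\le m$ is an empirical leaf. Let $x$ be the $m$th smallest sample mean. If the edge of $u$ is open, then $w_u\le w_i$ and $x\le\bar X_u\le\mu_m+w_i$. If it is not open, then $x\le\bar X_u-20w_u\le\mu_m$. Every edge has an endpoint whose sample mean is at most $x$, so $\bar X_i\le x+20w_i$. In both cases $\mu_i\le\mu_m+22w_i$, which proves the claim.

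By Lemma 2(b), step 1 therefore costs at most $k+968HL^{1/4}<n/2$. When it ends, the true gap of every frozen edge is between $0.9$ and $1.1$ times its empirical gap. Hence the frozen ranking is correct and $3\beta_i\le\bar V_i\le5\beta_i$. From now on, condition on such an outcome of step 1.

*The first plan.* Let $z^0$ and $z^1$ be the errors of the sample means after steps 2 and 3. Let $\Omega$ be the event that $|z_i^0|,|z_i^1|\le\zeta\sqrt{\beta_i}$ for all $i$. The bound on $z^0$ implies that $U_i\le\bar V_i/2$, and that steps 2 and 3 cost at most $CLH<n/2$. By (8) and (14), the complement of $\Omega$ is negligible. Write $E^\circ$ for expectation restricted to $\Omega$.

On $\Omega$, Lemma 7 applies to any pair among $b,b^0,b^1$, and
$$|b_e^j-b_e-(Dz^j)_e|\le4\zeta^2b_e,\qquad j=0,1.\tag{15}$$
Put $Q=\sum_ip_i(v_i^0-v_i)^2/v_i^0$. Identity (4) and Lemma 7 for the pair $(b,b^0)$ give
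$$Q\le H(b^0)-H+\lambda\cdot(b^0-b)\le2G(b^0-b)+C\rho^2H.$$
The vector $z^0$ is regular. By (9), (13), and (15),
$$E^\circ Q\le C\rho^2H.\tag{16}$$

*Dependence created by the plan.* The coordinates of $z^1$ are dependent, because $U$ depends on all of $z^0$. Write $z^1=z'+g+d$, where
$$z_i'=\frac{v_i}{\bar V_i}z_i^0,\qquad g_i=z_i^1-\frac{U_i}{\bar V_i}z_i^0,\qquad d_i=\frac{U_i-v_i}{\bar V_i}z_i^0.$$
Set $g=0$ if $z^0$ violates its bound. The vectors $z'$ and $z'-z^0$ are regular. By (14), $g$ is regular given $z^0$.

We have $|U_i-v_i|\le2|v_i^0-v_i|+C_1\rho v_i$. On $\Omega$ we also have $v_i,v_i^0\le2\beta_i$, so
$$\sum_ip_id_i^2\le C\zeta^2(Q+\rho^2H).$$
Let $\pi_e=\lambda_e+B_e$ on chain edges and $\pi_e=\lambda_e$ on leaf edges. Then $\sum_e\pi_eb_e\le33H$. Since $B_e\le16Rp_i$ at both endpoints of a chain edge, $\sum_{e\ni i}\pi_e\le33Rp_i$. The Cauchy-Schwarz inequality and $R\zeta^2=\rho^2$ give
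$$\sum_e\pi_e|(Dd)_e|\le C\Big(HR\sum_ip_id_i^2\Big)^{1/2}\le C(Q+\rho^2H).\tag{17}$$

The variable $\lambda\cdot D(z'+g)$ has mean zero and $L^2$ norm at most $CH$. Its expectation restricted to $\Omega$ is therefore at most $CH\exp(-cL^{1/4})$ in absolute value. Combining this with (9), (13), and (15)–(17), we obtain
$$E^\circ G(b^1-b)+E^\circ G(b^1-b^0)+|E^\circ\lambda\cdot(b^1-b)|\le C\rho^2H.\tag{18}$$

*The revised plan.* On $\Omega$, step 4 is feasible by Lemma 7. Let $J$ be its minimum value. Lemma 7 for $(b^0,b^1)$, followed by Lemma 2(a), gives
$$J\le H(b^1)+2G(b^1-b^0)+C\rho^2H.$$
Lemma 7 for $(b,b^1)$ gives
$$H(b^1)\le H-\lambda\cdot(b^1-b)+2G(b^1-b)+C\rho^2H.$$
By (18),
$$E^\circ J\le(1+C\rho^2)H.\tag{19}$$

*The test.* Condition on the data through step 3, on $\Omega$. All levels in step 5 are at least $v_i^0/4$, and Lemma 2(c) implies $v_i^0\ge\beta_i/(4\sqrt{kR})$. The levels therefore stay on the grid. Steps 2–5 cost at most $CLH<n/2$, so the cap $n$ is not reached.

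Write $y=t/L\le1$. Then $V_i^{(t)}\le(1-y/2)V_i$, so the threshold on edge $e$ is at most $(1-y/4)\sqrt{b_e^1}$. Test $t$ passes if no sample mean has moved by more than $y\sqrt{\beta_i}/10$ since step 3.

By (10), $1-V_i^{(t)}/U_i\le C(\rho+y)$. By (14), the movement of sample mean $i$ is normal, with absolute mean at most $C(\rho+y)\zeta\sqrt{\beta_i}$ and variance at most $C(\rho+y)\beta_i/L$. Put
$$y_0=\rho^2+(\rho\ln k/L)^{1/2}\le\rho.$$
For $y\ge Cy_0$, the absolute mean is at most $y\sqrt{\beta_i}/20$. Test $t$ then fails with probability at most
$$2k\exp\Big(-\frac{cLy^2}{\rho+y}\Big)\le2k^{\,1-cy/(2y_0)}.$$
The left side shows that failure at $t=\lfloor L\rfloor$ is negligible. The right side shows that the last index $t^*$ used satisfies $E(t^*+1)/L\le Cy_0$. Steps 2–5 cost at most $k+2\Lambda J(1+1/L)^{t^*+1}$, whose conditional expectation is at most $k+2\Lambda J(1+Cy_0)$.

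*Total cost.* Using (19),
$$E\tau\le2\Lambda H(1+C\rho^2)(1+Cy_0)+C(HL^{1/4}+k).$$
Divide by $2H$, and use $k\le2H$ and $L^{1/4}\le\rho^2L$. This gives
$$\mathcal E\le C\big(\rho^2L+\sqrt{\rho L\ln k}\big).\tag{20}$$
Since $\ln k\le\rho^3L$, the right side is at most $C\rho^2L$. □

When $4\le m<k\le e^m$, we have $\Phi(m+\ln k,R,L)\le2\Phi(m,R,L)$. Theorems 5 and 9 then match up to an absolute constant.

*Remark 10.* Selecting the best design has a strictly smaller worst-case excess. For $m=1$ there are no chain edges, so $G=0$, and the proof of (20) needs only that $\rho$ satisfy (8). Taking $\rho=\sqrt R\,L^{-3/8}$ gives $\mathcal E=O(L^{5/16})$ for fixed $k$ and $R$, over the same range of $\Gamma$. We do not claim that this exponent is sharp.

## 6. Equally Spaced Designs

The instance in Theorem 5 has two carefully placed close pairs. A long list forces a polynomial excess without them.

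**Theorem 11.** *Under Assumption 1, suppose that the means are equally spaced, the variances are equal, and $m\ge CL^{2/3}$. Then every valid procedure has $\mathcal E\ge cL^{1/3}$.*

*Proof.* Rescale the outputs so that the spacing is $\sqrt2$, and let $\sigma^2$ be the common variance. The choice $v_i=1$ for $i\le m$ and $v_{m+j}=2j^2-1$ for $j\ge1$ is feasible in (2). Hence $H\le\sigma^2(m+2)$.

Take a block of $q$ consecutive designs among the first $m$, where $q\ge8$ is a multiple of four, and number them $1,\dots,q$. Let $\lambda_e=\sigma^2$ for odd $e$ and $\lambda_e=0$ for even $e$. Put
$$\lambda_e'=\lambda_e+(-1)^e\sigma^2\min\{1,\ 4e/q,\ 4(q-e)/q\}.$$
Then $p_i^\lambda=\sigma^2$ and $|p_i^{\lambda'}-\sigma^2|\le4\sigma^2/q$. Consequently $\Delta(\lambda)=0$ and $\Delta(\lambda')\le16\sigma^2/q$.

For $q/4<i\le3q/4$, the two weightings put their positive weight on opposite sides of design $i$. Thus $h_i(\lambda)$ and $h_i(\lambda')$ have opposite signs, and $|h_i(\lambda)|=\sqrt2$. Lemma 4 with $\ell=q/2$ bounds half the expected budget of the block below by
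$$\sigma^2\big[(L-12)q-16L/q+c_0\sqrt{qL/2}\big].$$
Choose $q=4\lceil KL^{1/3}\rceil$ for a large absolute constant $K$. The bound is then at least $\sigma^2q(L-12+cL^{1/3})$.

Cover at least half of the first $m$ designs by consecutive disjoint blocks of this size. Split the rest, except possibly one design, into adjacent pairs. Apply Lemma 4 to each pair with $\ell=0$ and weight $\sigma^2$. Adding the bounds gives
$$E\tau/2\ge\sigma^2\big[(L-12)(m-1)+cmL^{1/3}\big].$$
Dividing by $H$ yields $\mathcal E\ge cL^{1/3}-12-3L/m$, which proves the theorem. □

## 7. Conclusion

The budget $L/\Gamma$ implied by the allocation of Xiao and Lee is correct to first order, but in the worst case a procedure that guarantees its ranking must exceed it by a power of $L$. For normal designs with known variances, and in the parameter range common to Theorems 5 and 9 with $k\le e^m$, the excess has the order (1). A plug-in allocation with one late revision attains this order. The matching lower bound holds even for procedures tailored to the instance, so the worst-case order comes from verifying a chain of comparisons and not from learning the allocation.

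These results concern large $L$, and the constants have not been optimized. They do not give the excess at one fixed instance as $L\to\infty$, which may be much smaller. The sharp order also remains open for $m\le3$, for variance ratios above $L^{1/4}$, for equally spaced designs, and for unknown variances.
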